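# PLS-Completeness of Symmetric Hedonic Games with Degree Four and Six Negative Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric additively separable hedonic game is given by a graph with positive and negative edge weights, and it always has a Nash-stable partition. Hanaka, Kiya, Maei and Ono proved that finding one is PLS-complete for maximum degree 7. We prove that it is PLS-complete for maximum degree 4, even if the whole graph has only six negative edges. For maximum degree 5, three negative edges suffice, whereas games with two negative edges are solvable in polynomial time. In our instances every negative edge is prohibitive: it outweighs the total positive weight at each of its ends. For games with this property, we give a polynomial-time algorithm for maximum degree 3, so degree 4 is the exact threshold in this class. Degree 3 with arbitrary negative weights remains open.

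## 1 Introduction

This paper studies how sparse a hedonic game can be, and how little conflict it can contain, while a stable outcome is still hard to find.

In an *additively separable hedonic game* (ASHG), agents split into coalitions, and each agent receives the sum of its valuations for the other members of its coalition. When valuations are symmetric, the game is an undirected graph in which positive edges join friends and negative edges join enemies. A partition is *Nash-stable* if nobody gains by moving alone. In a symmetric game every profitable move raises the social welfare, so a Nash-stable partition exists [1]. Nevertheless, Gairing and Savani showed that finding one is PLS-complete [6].

Two restrictions are natural for social networks: each agent has few acquaintances, and few pairs of agents are hostile. For the first, Hanaka, Kiya, Maei and Ono proved PLS-completeness for maximum degree 7 [7, Theorem 1]. We know of no smaller published bound. Their reduction starts from Local Max-Cut, negates its edges, and gives every vertex two more neighbours. It therefore uses an unbounded number of negative edges. It also cannot reach a degree below 6, because Local Max-Cut is easy on cubic graphs [13]. We give a different reduction that meets both restrictions at once.

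### 1.1 Our contribution

Write $\Delta$ for the maximum degree and $\nu$ for the number of negative edges. Table 1 lists the results. Mild and prohibitive edges are defined in Section 2.2.

**Table 1.** Complexity of symmetric Nash-stable.

| Restriction | Complexity | Reference |
|---|---|---|
| none | PLS-complete | [6] |
| $\Delta=7$ | PLS-complete | [7] |
| $\Delta=4$, $\nu=6$, negative edges prohibitive | **PLS-complete** | Th. 1(a) |
| $\Delta=5$, $\nu=3$, negative edges prohibitive | **PLS-complete** | Th. 1(b) |
| $\Delta\le3$, each negative edge mild or prohibitive | **polynomial** | Th. 2(a) |
| $\Delta\le3$, at most one enemy per agent | polynomial | Th. 2(b), cf. [13] |
| $\nu\le2$ | polynomial | Prop. 2, cf. [16] |

Our main result lowers the degree from 7 to 4 and, in the same instances, lowers the number of negative edges to six. It also holds for the weaker notion of individual stability.

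The table gives two exact thresholds. Hardness begins at three negative edges. Among games whose negative edges are prohibitive, it begins at degree 4. We do not settle $\Delta=3$ with arbitrary negative weights, or $\Delta=4$ with $\nu\in\{3,4,5\}$.

### 1.2 Related work

Hedonic games go back to Drèze and Greenberg [3], and their stability notions to Bogomolnaia and Jackson [1]. Gairing and Savani [6] prove PLS-completeness for both Nash and individual stability. Hanaka and Lampis [8] study Nash stability parameterized by treewidth and degree.

Local Max-Cut is PLS-complete [14], also for maximum degree 5 [5], and local search can need exponentially many steps at degree 4 [12]. When arbitrary constraints on pairs of variables are allowed, degree 3 gives PLS-completeness over a domain of size six [4] and exponentially long searches over the Boolean domain [9]. In our instances, all edges but six simply reward agreement, and the edges that supply constants count towards the degree.

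We use several earlier ideas.

- Mutually hostile agents that fix the coalitions are the supernodes of [6]. Spreading a coalition along a path of monotone weights is from [7].
- Circuits with geometrically decreasing weights that observe some vertices and bias others appear in [5, 6, 12, 14].
- Switching off a heavy circuit so that light edges can rewrite its input goes back to [11, 14].
- That three terminals make positive weights hard is known from the NP-hardness of multiway cut [2].
- Theorem 2 extends Poljak's method of replacing weights by small integers [13].

## 2 Preliminaries

Graphs are simple and undirected, with $n$ vertices and $m$ edges. We write $[P]$ for 1 if the statement $P$ holds and for 0 otherwise.

### 2.1 Hedonic game

A *symmetric ASHG* is a graph $G=(V,E,w)$ with nonzero integer weights written in binary. Its vertices are *agents*, and the parts of a partition of $V$ are *coalitions*. A coalition $Q$ *offers* agent $u$ the total weight of the edges from $u$ to $Q$. The *utility* of $u$ is what its own coalition offers. The *social welfare* is the sum of all utilities.

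**Definition 1.** A partition is *Nash-stable* if no agent is offered more than its utility by another coalition or by the empty set. It is *individually stable* if this holds for the empty set and for the coalitions that contain no enemy of the agent.

A move that gains $g$ for the moving agent raises the social welfare by $2g$. This gives the following fact.

**Proposition 1** ([1, 6]). *In a symmetric ASHG, partitions of maximum social welfare are Nash-stable, and finding a Nash-stable partition is in PLS.*

### 2.2 Classes of negative edges

A negative edge $e$ is *prohibitive* if, at each of its ends, $|w_e|$ exceeds the total weight of the incident positive edges. It is *mild* if each of its ends has a positive edge of weight greater than $|w_e|$.

### 2.3 Problem list

- Symmetric **Nash-stable**: given a symmetric ASHG, find a Nash-stable partition.
- **Circuit Flip**: given a Boolean circuit for a function $F:\{0,1\}^\ell\to\{0,\dots,2^k-1\}$, find $x$ such that changing one bit of $x$ cannot increase $F(x)$. This problem is PLS-complete [10].

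A PLS-reduction maps instances to instances, and maps every solution of the new instance back to a solution of the old one, both in polynomial time.

## 3 Nash-stable: hardness

**Theorem 1.** *Symmetric Nash-stable is PLS-complete on*

*(a) graphs of maximum degree 4 with six negative edges, and*

*(b) graphs of maximum degree 5 with three negative edges.*

*In both cases this holds even if all negative edges are prohibitive.*

We reduce from Circuit Flip. For each bit of $F$ we build a *checker*, which stores a certificate that some threshold on $F$ can be reached. The checker sends a signal along a track of almost equal weights. If the certificate is valid, the signal leaves the track. Otherwise it returns to its source and nearly cancels the force holding the source in place. A very light edge can then switch the track off, so that a new certificate can be loaded.

Sections 3.1–3.5 prove (a), and Section 3.6 gives the changes for (b). All statements about agents refer to an arbitrary Nash-stable partition of the finished graph. We use rational weights and scale them at the end.

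### 3.1 Colours, wires and gates

There are four *colours* $A,B,C,D$. We will *tie* agents to colours with prescribed positive weights. Let $L$ be the total number of ties, and let $M$ exceed the weight of each tie.

For each colour, create a path $p_0,p_1,\dots,p_L$ in which $\{p_{i-1},p_i\}$ has weight $(L-i+1)M$. A tie to this colour is an edge to some $p_i$ with $i\ge1$, and each $p_i$ is used at most once. Call $p_0$ the *anchor* of the colour. Join the four anchors pairwise by edges of weight $-(LM+1)$. These six edges are prohibitive, and they are the only negative edges.

The anchors lie in distinct coalitions, since otherwise one has negative utility. Each $p_i$ lies with $p_{i-1}$, since that edge outweighs its other edges together. We say that an agent *has colour* $X$ if it lies with the anchor of $X$. A tie to $X$ thus adds its weight to what $X$ offers. An agent could a priori have no colour, and we exclude this in each gadget.

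A *type* is an ordered pair $(X_0,X_1)$ of distinct colours. With respect to this type, an agent of colour $X_\beta$ has *value* $\beta$. The *pull* on the agent of an edge of weight $w$ is $+w$ if the other end has colour $X_1$, is $-w$ if it has colour $X_0$, and is 0 otherwise.

A *relay* of type $(X_0,X_1)$ is an agent tied to both colours, where each tie is heavier than all its remaining edges together. Hence it has colour $X_0$ or $X_1$. Its *bias*, the weight of the tie to $X_1$ minus that of the tie to $X_0$, can be chosen freely. The relay has value 1 if its bias plus the remaining pulls is positive, and value 0 if this sum is negative.

An *input* or *output* of a gadget is an edge from one of its agents to a relay. The gadget prescribes the weight of the edge and the type of the relay.

- The value of an input is the value of its relay.
- At an output, the gadget's agent will always have a colour of the prescribed type. The value of the output is the value of that agent.
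- The *strength* of an input or output is its weight, with one exception in Section 3.3. In every case, the pull of an input of strength $s$ on its relay lies in a known interval of length $2s$.

For each gadget, these restrictions on colours and pulls will be proved without any assumption on the values of the relays. So the next lemma applies even when gadgets are connected in a cycle.

**Lemma 1.** *An output of strength $s$ can be joined to an input of strength $s'<s$ by a path of $O(1)$ relays, called a wire, so that the input has the value of the output. Another wire gives it the negated value. In both cases the first relay has the value of the output. Three colours suffice.*

*Proof.* Call two types adjacent if they agree in exactly one coordinate. With three or four colours, this adjacency graph is connected. For three colours it is the cycle $AB, AC, BC, BA, CA, CB$. Suppose that relays of adjacent types are joined by an edge of weight $2t$. Its pull on either relay is a constant plus $t$ if the other has value 1, and the same constant minus $t$ otherwise.

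Take relays $r_1,\dots,r_j$ whose types form a path from the output type to the input type. Choose $s=t_0>t_1>\dots>t_j=s'$, and give $\{r_i,r_{i+1}\}$ weight $2t_i$. For known constants $c,c'$, the predecessor of $r_i$ pulls it by $c\pm t_{i-1}$ according to its value, and the successor pulls it by an amount in $[c'-t_i,c'+t_i]$. With bias $-c-c'$, the relay copies its predecessor. To negate, end the path at the reverse of the input type. ∎

We use three gadgets that consist of one agent each. All their inputs and outputs have type $(A,B)$, so the agent has colour $A$ or $B$.

**Fork.** It has an input of weight $s$ and two outputs of weight $s'<s/2$. It copies its input.

**AND gate.** It has two inputs of weight $s$, an output of any weight $s'<s$, and a tie to $A$ of weight $s$. The total pull is at least $s-s'>0$ if both inputs are 1, and at most $s'-s<0$ otherwise. Negating wires turn it into an OR gate.

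**Starter.** It has an output of weight $s$, a *feedback* input of weight $s'$, and a *start* input of weight 1, where $1<s'<s<s'+1$. Any two of these weights exceed the third, so the starter agrees with at least two of its three neighbours. In particular:

$$\text{if the feedback and start inputs are equal, the starter has their value.}\tag{1}$$

A constant input is supplied by a single relay with a large bias. An unused output ends in a single relay. With forks, gates and wires we can evaluate any Boolean circuit, provided that strengths decrease along it.

### 3.2 Tests and cells

Stored bits use the type $(C,B)$, so $C$ means 0 and $B$ means 1. They are inspected by adjacent agents called *readers*. Each reader has a designated *rest colour*. It is *at rest* if it has this colour, and *active* otherwise.

**Test.** Let $\beta\in\{0,1\}$, let $X$ be the colour that means $\beta$, and let $Y$ be the other colour in $\{B,C\}$. A *$\beta$-test* on an agent $y$ is a reader with rest colour $Y$ and four edges:

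- an input of weight $s$ and an output of weight $s'<s$, both of type $(Y,X)$;
- an edge to $y$ of weight $2s$;
- a tie to $Y$ of weight $2s+(s-s')/2$.

**Lemma 2.** *Wherever $y$ lies, the test has colour $X$ or $Y$. It is active, that is, its output is 1, if and only if its input is 1 and $y$ has colour $X$.*

*Proof.* A coalition other than $X$ and $Y$ offers at most $2s$, which is less than the tie. If $y$ does not have colour $X$, then $X$ offers at most $s+s'$, which is also less than the tie. If $y$ has colour $X$, the total pull is $\pm s\pm s'-(s-s')/2$. Its sign is that of the first term, which comes from the input. ∎

**Cell.** A cell is a path $y_1,y_2,y_3$ of agents of type $(C,B)$. Agent $y_1$ is tied to $B$ with weight $W_0$. The path edges have weights $W_1$ and $W_2$. Agent $y_3$ is tied to $C$ with weight $W_3$. Each $y_i$ has an input of type $(C,B)$ and weight $\delta$. These three inputs always carry the same bit, called the *drive*. The following further edges are allowed:

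- $y_1$ may have one 0-test or one *sensor*, which is an output of type $(C,B)$ and weight $\delta/4$;
- $y_3$ may have one 1-test or one sensor;
- $y_2$ may have one reader of any kind.

Let $\pi_i$ be the pull on $y_i$ of its reader at rest, and let $\pi_i=0$ if there is no reader. Choose the $W_i$ so that each exceeds the total weight of the input, sensor and reader edges of the cell, and so that

$$W_0-W_1+\pi_1=\frac{\delta}{2},\qquad W_1-W_2+\pi_2=0,\qquad W_2-W_3+\pi_3=-\frac{\delta}{2}.\tag{2}$$

This is possible however heavy the reader edges are compared with $\delta$.

**Lemma 3.** *The agents of a cell have colours in $\{B,C\}$. Moreover:*

*(i) their values satisfy $y_1\ge y_2\ge y_3$;*

*(ii) if some agent differs from the drive, then some agent that differs from the drive has an active reader.*

*Proof.* Suppose that $y_1$ has neither colour. Its test, if any, is at rest by Lemma 2. So $y_1$ has utility at most $W_1$, while $B$ offers at least $W_0+\pi_1>W_1$. This is impossible. The same argument applies to $y_3$, with $W_3-\pi_3>W_2$. Now the colour of $y_1$ offers $y_2$ at least $W_1$, which is more than any coalition other than $B$ and $C$ offers.

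If $y_2=1$, both heavy edges of $y_1$ lead to $B$, so $y_1=1$. Likewise $y_2=0$ implies $y_3=0$. This proves (i).

For (ii), suppose that the drive is 1, and let $y_i$ be the first agent of value 0. Its edge of weight $W_{i-1}$ leads to $B$, and its edge of weight $W_i$ leads to $C$. If it has no active reader, then by (2) its total pull is at least $-\delta/2+\delta-\delta/4>0$, a contradiction. For drive 0, consider the last agent of value 1 in the same way. ∎

The *value of a cell* is the value of $y_2$. A cell is *sensed* if both $y_1$ and $y_3$ have sensors. By Lemma 3, the value of a sensed cell equals the drive exactly when both sensors do. Hence a circuit of constant size computes this value from the drive and the sensors.

### 3.3 Routers

A *router* passes a signal to one of two outputs, with an arbitrarily small loss of strength. It reads three agents $h,e_0,e_1$ whose colours are in $\{B,C\}$. Fix $s_1>s_2>s_3>s_4>0$ and $K=5s_1$. The router has four agents, with the following edges. Weights are in parentheses.

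| Agent | Tie | Other edges |
|---|---|---|
| $g$ | $A$ ($K-s_1$) | input of type $(A,D)$ ($2s_1$); $h$ ($K$); $c$ ($s_2$) |
| $c$ | $A$ ($3s_3$) | $g$ ($s_2$); $d_0$ ($2s_3$); $d_1$ ($2s_3$) |
| $d_0$ | $B$ ($K+s_3$) | $c$ ($2s_3$); $e_0$ ($K$); output 0, of type $(B,C)$ ($s_4$) |
| $d_1$ | $C$ ($K+s_3$) | $c$ ($2s_3$); $e_1$ ($K$); output 1, of type $(C,B)$ ($s_4$) |

The readers are $g,d_0,d_1$, with rest colours $A,B,C$ respectively. We say that output $\beta$ *fires* if its value is 1. The proof below shows that $g$ never has colour $D$. So the pull on the input relay is $-2s_1$ or 0, and we define the strength of the input to be $s_1$.

**Lemma 4.** *The agents $d_0,d_1$ have colours in $\{B,C\}$, so output $\beta$ fires exactly when $d_\beta$ is active. Moreover:*

*(i) if the input is 0, all three readers are at rest;*

*(ii) at most one output fires, and output $\beta$ fires only if $e_\beta$ has value $\beta$;*

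*(iii) if the input is 1, and $h$ and $e_\beta$ both have value $\beta$ for some $\beta$, then one of the outputs fires.*

*Proof.* First consider $g$. If the input is 0, then $A$ offers at least $K+s_1$ and every other coalition at most $K+s_2$. So $g$ has colour $A$. If the input is 1, the colour of $h$ offers at least $K$. In that case $A$ offers at most $K-s_1+s_2<K$, and every other coalition at most $2s_1+s_2<K$. So $g$ has the colour of $h$.

Next consider $d_1$. Coalitions other than $B$ and $C$ offer it at most $2s_3$, which is less than its tie. If $e_1$ has colour $C$, then $B$ offers at most $2s_3+s_4<K$, so $d_1$ is at rest. If $e_1$ has colour $B$, the total pull on $d_1$ is

$$-s_3+2s_3\bigl([c\text{ has colour }B]-[c\text{ has colour }C]\bigr)\pm s_4 .$$

Thus $d_1$ is active exactly when $e_1$ and $c$ both have colour $B$. Symmetrically, $d_0$ is active exactly when $e_0$ and $c$ both have colour $C$. This proves (ii).

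If the input is 0, then $A$ offers $c$ the amount $3s_3+s_2$, and every other coalition offers at most $4s_3$. So $c$ has colour $A$, and (i) follows.

For (iii), suppose that $d_0$ and $d_1$ are both at rest. The colour of $g$, which is that of $h$, offers $c$ the amount $2s_3+s_2$. Every other coalition offers at most $3s_3$. So $c$ has the colour of $h$. Then $d_\beta$ is active, a contradiction. ∎

In particular, if the input is 1 and $h,e_0,e_1$ all have value $\beta$, then exactly output $\beta$ fires.

### 3.4 The construction

**Checkers.** Let $\varphi(v,z)$ be a CNF formula with *parameters* $v$ and *variables* $z=(z_1,\dots,z_r)$. Its checker receives the bits $v$ and a *target* $t\in\{0,1\}^r$. It produces a *flag* $f$ and a vector $o\in\{0,1\}^r$. It has five parts.

1. *Choice.* For each $z_i$ there is a *choice router*. Its agents $h,e_0,e_1$ are the middle agents of three sensed cells. The cell of $h$ has drive $t_i$. A circuit computes the value $\mu_i$ of this cell, and $\mu_i$ is the drive of the other two cells. Another circuit computes $a_i$, defined as the value of $e_{1-\mu_i}$.

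2. *Copies.* Variable $z_i$ has three *copy cells* for each of its occurrences in $\varphi$, and one extra copy cell. All have drive $a_i$. Output 0 of the choice router passes through a series of 0-tests, one on the agent $y_1$ of each of these cells. Output 1 passes through a series of 1-tests, one on each $y_3$. The OR of the ends of the two series is the input of the next choice router. For $i=r$, it enters the first clause instead.

3. *Clauses.* Each occurrence of a literal has a router. For a variable, the router reads the middle agents of the three copy cells of that occurrence. For a parameter, its three reading edges are inputs of type $(C,B)$ and strength $K$ that carry the parameter. A clause is entered at the router of its first literal. The output on which a literal is false leads to the next literal, or is a *rejecting* output if the literal is the last in its clause. The OR of the outputs on which the literals are true enters the next clause. For the last clause, this OR is the flag $f$.

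4. *Restart.* The output of a starter is the input of the first choice router. Its feedback input is the negated OR of all rejecting outputs. Its start input is $[a=t]$, computed by a circuit.

5. *Result.* The bit $o_i$ is the output of a 1-test with input $f$ on the middle agent of the extra copy cell of $z_i$.

An OR of several bits is a tree of two-input gates. The *track* of the checker consists of the starter, all routers, and the tests and OR gates that connect them in parts 2–4. It contains no forks. Its wires form an acyclic network once the feedback wire is removed.

**The whole game.** Let $F$ be an instance of Circuit Flip. Let $S(x)$ be a best string at Hamming distance one from $x$, computed by a circuit of polynomial size. We need an $x$ with $F(S(x))\le F(x)$. For $j=1,\dots,k$, put

$$\theta_j(v_1,\dots,v_{j-1})=\sum_{i<j}v_i2^{k-i}+2^{k-j}.$$

Take a circuit that decides whether $F(x)\ge\theta_j(v)$, and let $\varphi_j(v,z)$ be its standard CNF encoding [15]. Here $z$ consists of $x$ and one bit for each gate. The formula holds exactly when the gate bits are correct and the circuit accepts.

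Build a checker for each $\varphi_j$, with flag $f_j$ and parameters $f_1,\dots,f_{j-1}$. A *main circuit* reads all flags and result vectors. It computes $x^*$, the $x$-part of the result of the checker with the largest $j$ such that $f_j=1$. If all flags are 0, it sets $x^*=0^\ell$. The target that it sends to checker $j$ consists of $S(x^*)$ and the correct gate bits for $(f_1,\dots,f_{j-1},S(x^*))$.

**Weights.** We must ensure that every wire leads from a larger strength to a smaller one. Regard each track as one *unit*. Each cell, and each fork, gate or test outside the tracks, is also a unit. Order the units as follows, taking each circuit, together with the forks that distribute its results, in topological order:

1. track 1, the forks that distribute $f_1$, track 2, the forks that distribute $f_2$, and so on;
2. the tests that produce the result vectors, and then the main circuit;
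3. for each variable of each checker: the cell of $h$, the circuit for $\mu_i$, the cells of $e_0$ and $e_1$, the circuit for $a_i$, and the copy cells;
4. the circuits for the start inputs.

Every wire between different units goes forward, except for the wires to start inputs. The edges between cells and their readers are not wires, and they impose no condition on this order.

If there are $U$ units, give the $i$-th the scale $\sigma=100^{U+1-i}$. A cell uses $\delta=\sigma$. A fork, gate or test outside the tracks uses input weight $3\sigma$ and output weight $\sigma$.

In a track, choose the parameters $s,s'$ or $s_1,\dots,s_4$ of the gadgets from equally spaced points of $(\sigma,\sigma+1)$, strictly decreasing in a topological order. The output of the starter comes first and its feedback input comes last. This meets the requirements of all gadgets and wires in the track, including the starter.

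In every unit, inputs have strength at most $10\sigma$ and outputs have strength at least $\sigma/4$. So Lemma 1 applies to all forward wires. It also applies to the wires to start inputs, which have strength 1.

Finally choose the weights $W_i$ of the cells, the ties of the relays, and $M$. The graph has polynomial size, and after clearing denominators the weights have polynomially many bits. Counting ties, every agent has at most four edges.

### 3.5 Correctness

**Lemma 5.** *Every checker satisfies the following.*

*(i) If $f=1$, then $\varphi(v,o)$ holds.*

*(ii) If $\varphi(v,t)$ holds, then $f=1$.*

*Proof.* **Choice routers.** Consider the choice router of $z_i$, and write $\mu=\mu_i$. The cells of $e_0$ and $e_1$ have drive $\mu$, and their only readers are $d_0$ and $d_1$.

If $e_\mu$ differed from $\mu$, then $d_\mu$ would be active by Lemma 3(ii), contrary to Lemma 4(ii). So $e_\mu$ has value $\mu$, as does $h$. The same two lemmas show that $e_{1-\mu}$ has value $1-\mu$ exactly when output $1-\mu$ fires. Together with Lemma 4(iii), this gives:

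$$\text{if the input of the router is 1, then exactly output } a_i \text{ fires.}\tag{3}$$

If the input is 0, all three readers are at rest. Each of the three cells then equals its drive, so $a_i=\mu_i=t_i$.

**The starter has value 1.** Otherwise the signal is 0 throughout the track, by Lemmas 2 and 4(i). Then $a=t$, and no rejecting output fires. Both inputs of the starter are therefore 1, contradicting (1).

**The signal reaches the clauses.** Suppose that the choice router of $z_i$ has input 1. By (3), the series of $a_i$-tests has input 1, and the other series is at rest. We claim that all tests in the first series are active.

If not, both series end in 0. All later routers then have input 0, and $f=0$. So the only active readers of the copy cells of $z_i$ are tests in the first series. By Lemma 2, these read agents of value $a_i$, which is the drive. By Lemma 3(ii), every agent of these cells has value $a_i$. Lemma 2 now makes the whole series active, a contradiction.

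Thus the signal passes on. In each copy cell of $z_i$ we have $y_1=0$ if $a_i=0$, and $y_3=1$ if $a_i=1$. By Lemma 3(i), the cell has value $a_i$. By induction this holds for all $i$, and the signal enters the first clause.

**Evaluation.** Each router of a literal now reads three agents that carry the value of its variable or parameter under $(v,a)$. By Lemma 4, the signal passes a clause if that clause is satisfied, and leaves by its rejecting output otherwise. Hence $f=[\varphi(v,a)]$, and the feedback input equals $f$.

If $f=1$, then $o=a$ by Lemma 2, which proves (i). If $f=0$, the feedback input is 0 while the starter has value 1. By (1), the start input is 1, so $a=t$. Thus $\varphi(v,t)$ fails, which proves (ii). ∎

*Proof of Theorem 1(a).* Membership in PLS is Proposition 1. Take a Nash-stable partition of the constructed game, and read off the flags and $x^*$. Put $N=\sum_i f_i2^{k-i}$.

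We have $F(x^*)\ge N$. This is clear if all flags are 0. Otherwise the largest $j$ with $f_j=1$ has $\theta_j(f_1,\dots,f_{j-1})=N$, and Lemma 5(i) applies.

Suppose that $F(S(x^*))>F(x^*)$. Then $F(S(x^*))>N$. Let $j$ be the first position, counted from the most significant bit, where these two $k$-bit numbers differ. Then $f_j=0$ and

$$F(S(x^*))\ge\theta_j(f_1,\dots,f_{j-1}).$$

So the target of checker $j$ satisfies $\varphi_j$, and Lemma 5(ii) gives $f_j=1$. This contradiction shows that $x^*$ solves the Circuit Flip instance. ∎

### 3.6 Three negative edges

*Proof of Theorem 1(b).* Only the router needs the colour $D$. Remove this colour, which leaves three negative edges. We replace the router by a gadget that reads a single agent $h$ with colour in $\{B,C\}$. For $s_1>s_2>s_3>0$ and $K=5s_1$, it consists of three relays.

| Relay | Type | Bias | Edges other than ties |
|---|---|---|---|
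| $c$ | $(A,B)$ | $2s_2$ | input of type $(A,B)$ ($s_1$); $d_0$ ($2s_2$); $d_1$ ($s_2$) |
| $d_0$ | $(A,C)$ | $s_2-K$ | $c$ ($2s_2$); $h$ ($K$); output 0, of type $(A,C)$ ($s_3$) |
| $d_1$ | $(A,B)$ | $-K$ | $c$ ($s_2$); $h$ ($K$); output 1, of type $(A,B)$ ($s_3$) |

The readers are $d_0$ and $d_1$, both with rest colour $A$. The bias plus the pulls on $d_\beta$ is

$$-K+K[h\text{ has value }\beta]\pm s_2\pm s_3,$$

where the sign of $s_2$ is positive exactly when $c$ has value 1. So $d_\beta$ is active exactly when $c$ has value 1 and $h$ has value $\beta$. In particular, the number $q$ of active readers is at most one.

The bias plus the pulls on $c$ is $\pm s_1+(2q-1)s_2$, so $c$ copies the input. Therefore output $\beta$ fires exactly when the input is 1 and $h$ has value $\beta$.

Each router now uses one cell, or one parameter input, instead of three. For a choice router we keep the cell of $h$ and set $a_i=\mu_i$. The proof of Lemma 3 is unchanged when $y_2$ has these two readers, with $\pi_2=0$. Statement (3) is immediate, and input 0 still gives $a_i=t_i$. The rest of the proof applies as written. The three new relays and the middle agents they read have degree 5, and all other agents have degree at most 4. ∎

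**Corollary 1.** *Finding an individually stable partition of a symmetric ASHG is PLS-complete on both classes of Theorem 1.*

*Proof.* Membership follows since Nash-stable partitions are individually stable. Consider an individually stable partition of one of our games. The anchors are separated, because any agent may move to the empty set. All other agents have no enemies, so they have no profitable move at all. Hence each anchor lies with its only friend, and the partition is Nash-stable. ∎

## 4 Nash-stable: tractable cases

We now show that the bounds of Theorem 1 are tight in the senses stated in Section 1.1.

**Theorem 2.** *On graphs of maximum degree at most 3, symmetric Nash-stable is solvable in polynomial time if*

*(a) every negative edge is mild or prohibitive, or*

*(b) every agent is incident with at most one negative edge.*

For two coalitions, Poljak's method [13] finds small weights that preserve whether one edge at a vertex outweighs the other two. With more coalitions, we must also preserve which edge is heaviest.

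Let $H$ be a graph of maximum degree at most 3 with distinct positive weights, none of which is the sum of two others. The heaviest edge at a vertex is its *major* edge, and the others are its *minor* edges. A non-isolated vertex is *dominated* if its major edge outweighs its minor edges together, and *balanced* otherwise. A balanced vertex has degree 3.

**Lemma 6.** *One can compute in polynomial time positive integer weights on $H$, each at most $28n$, under which:*

- *at each dominated vertex, the major edge is heavier than the sum of the minor edges;*
- *at each balanced vertex, the major edge is heavier than each minor edge and lighter than their sum.*

*Proof.* For a vertex $u$, let $\mathcal K_u$ be the cone of nonnegative vectors on its edges that satisfy the non-strict versions of these inequalities. It contains the indicator vector of the major edge together with any one minor edge. If $u$ is dominated, it also contains the indicator of the major edge alone. If $u$ is balanced, it contains $(1,1,1)$.

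A *dart* is an edge with a direction. Define the successors of a dart that arrives at $u$ as follows.

- If it arrives by a minor edge, its successor leaves $u$ by the major edge.
- If it arrives by the major edge and $u$ is balanced, its two successors leave by the minor edges.
- Otherwise it has no successor, and we call it *terminal*.

*Claim.* For every dart $d$ that leaves a vertex $v$ by an edge $e$, one can find $z^d\in\{0,\dots,4\}^{E(H)}$ with two properties. Its restriction to the edges at each $u\ne v$ lies in $\mathcal K_u$. Its restriction to the edges at $v$ lies in $\mathbf 1_e+\mathcal K_v$.

Suppose first that a terminal dart is reachable from $d$. Take a shortest sequence of successive darts from $d$ to it, and let $z^d$ count the darts of this sequence on each edge. Each passage through a vertex $u$ contributes a vector of $\mathcal K_u$, and so does the final arrival. Only the initial departure $\mathbf 1_e$ is left over.

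Otherwise, let $\Sigma$ be a sink strong component of the successor digraph that is reachable from $d$. Every dart of $\Sigma$ has successors, and they all lie in $\Sigma$. We show that darts of $\Sigma$ arrive at some balanced vertex by both of its minor edges.

Suppose not, and consider the original weights at any vertex. If darts of $\Sigma$ arrive by minor edges, then together they weigh less than their common successor. If a dart of $\Sigma$ arrives by the major edge, the vertex is balanced, and this dart weighs less than its two successors together. So wherever darts of $\Sigma$ arrive, a strictly larger weight of darts of $\Sigma$ leaves. Summing over all vertices gives a contradiction.

Let $d',d''\in\Sigma$ arrive at a balanced vertex $u$ by its two minor edges. Take a shortest sequence from $d$ to $d'$ and a shortest cycle of darts through $d''$. Let $z^d$ count the darts of both on each edge. Each of the two uses an edge at most twice. The final arrival $d'$, together with the passage of the cycle from $d''$ to the major edge, contributes $(1,1,1)\in\mathcal K_u$. All other passages are as before. This proves the claim.

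For each non-isolated vertex $v$, let $\lambda^v$ be 3 on its major edge. On its minor edges, let $\lambda^v$ be 1 if $v$ is dominated and 2 if $v$ is balanced. This vector satisfies the strict inequalities at $v$. Use the weights

$$\sum_v\ \sum_{e\ni v}\lambda^v_e\,z^{d(v,e)},$$

where $d(v,e)$ is the dart that leaves $v$ by $e$. Their restriction to the edges at any $v$ lies in $\lambda^v+\mathcal K_v$, so it is positive and satisfies the strict inequalities. Each weight is at most $7\cdot4\cdot n$. ∎

*Proof of Theorem 2.* A *signed sum* is a nontrivial combination of edge weights with coefficients in $\{-1,0,1\}$. Replace the weight $w_i$ of the $i$-th edge by $2^mw_i+2^{i-1}$. Every nonzero signed sum keeps its sign, and no signed sum is now zero. The hypotheses are preserved, and a partition that is Nash-stable for the new weights is Nash-stable for the old ones. So we may assume that no signed sum of $w$ vanishes.

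(a) Let $H$ be $G$ without its prohibitive edges, weighted by $|w|$. Its negative edges are mild, so every major edge is positive. Define $w'$ on $H$ by Lemma 6, with the original signs. Give each prohibitive edge $w'$-weight $-100n$, so that it remains prohibitive.

Start from singletons, and make profitable moves under $w'$ until none is left. The welfare is an increasing integer between 0 and $O(n^2)$, so this takes $O(n^2)$ moves. In the resulting partition, no coalition contains a prohibitive edge.

Suppose that an agent $u$ gains under $w$ by moving from $Q$ to $Q'$. We may assume that no prohibitive edge joins $u$ to $Q'$, since otherwise the empty set is better still. The gain is then a signed sum of edges of $H$ at $u$, and it is not positive under $w'$.

By Lemma 6, such a sum has the same sign under $w$ and $w'$, unless it is $\pm(|w_b|-|w_c|)$ for two minor edges $b,c$ of $u$. In this case $u$ has no prohibitive edge, both minor neighbours lie in $Q\cup Q'$, and the major neighbour lies in a third coalition. Also, $b$ and $c$ are not both positive edges into $Q$. So the $w'$-utility of $u$ is at most $\max(|w'_b|,|w'_c|)$. The third coalition offers the weight of the major edge, which is larger. This contradicts stability under $w'$.

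(b) Apply Lemma 6 to all of $G$, weighted by $|w|$, and restore the signs to obtain $w'$. Split the agents into two sides, one possibly empty. Make profitable changes of side under $w'$ until none is left. This takes $O(n^2)$ moves.

The gain from changing sides involves the major edge, so it has the same sign under $w$ and $w'$. Hence every agent is on a best side under $w$. At least one side contains no enemy of the agent and offers at least 0. So moving to the empty set is not profitable either. ∎

Theorems 1(a) and 2(a) give the following dichotomy.

**Corollary 2.** *On games whose negative edges are all prohibitive, symmetric Nash-stable with degree bound $\Delta$ is solvable in polynomial time for $\Delta\le3$ and is PLS-complete for every $\Delta\ge4$.*

Finally, the number three in Theorem 1(b) cannot be lowered unless all of PLS is solvable in polynomial time. The argument is the standard one for cutting two pairs of terminals [16].

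**Proposition 2.** *Symmetric Nash-stable is solvable in polynomial time on graphs with at most two negative edges.*

*Proof.* Take a partition of maximum welfare, and call two coalitions adjacent if a negative edge joins them. This graph has at most two edges, so it is bipartite. Merging the coalitions of each class does not decrease the welfare. Hence some partition of maximum welfare has at most two coalitions.

Try all of the at most 16 ways to place the ends of the negative edges on two sides. For each, a minimum cut in the positive edges gives a best placement of the other agents. The best partition found has maximum welfare, so it is Nash-stable by Proposition 1. ∎
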